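\documentclass[preprint,12pt]{elsarticle}

\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\bfB}{{\mathbf{B}}}
\newcommand{\bfH}{{\mathbf{H}}}
\newcommand{\bfJ}{{\mathbf{J}}}
\newcommand{\bfR}{{\mathbf{R}}}
\newcommand{\bfV}{{\mathbf{V}}}
\newcommand{\bfW}{{\mathbf{W}}}
\newcommand{\bfX}{{\mathbf{X}}}
\newcommand{\bfY}{{\mathbf{Y}}}
\newcommand{\bfZ}{{\mathbf{Z}}}
\newcommand{\bfe}{{\mathbf{e}}}
\newcommand{\bfg}{{\mathbf{g}}}
\newcommand{\bfj}{{\mathbf{j}}}
\newcommand{\bfv}{{\mathbf{v}}}
\newcommand{\bfx}{{\mathbf{x}}}
\newcommand{\bfeta}{{\boldsymbol{\eta}}}
\newcommand{\bftheta}{{\boldsymbol{\theta}}}
\newcommand{\bfGamma}{{\boldsymbol{\Gamma}}}
\newcommand{\MM}{{\mathbb{M}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\curJ}{{\mathcal{J}}}
\newcommand{\curM}{{\mathcal{M}}}
\newcommand{\curP}{{\mathcal{P}}}
\newcommand{\curS}{{\mathcal{S}}}
\newcommand{\bfcurY}{{\boldsymbol{\mathcal{Y}}}}
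\newcommand{\bfcurZ}{{\boldsymbol{\mathcal{Z}}}}
\newcommand{\opt}{{\mathrm{opt}}}
\newcommand{\DM}{{\mathrm{DM}}}
\newcommand{\hs}{{\widehat s}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}
\newdefinition{remark}{Remark}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{A short proof of the concentration theorem for probabilistic learning on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the concentration theorem of Soize and Ghanem for probabilistic learning on manifolds (PLoM). For a dataset of $N$ points and a reduced-order basis of dimension $m$, the theorem bounds the relative mean-square distance between the learned random matrix and the data matrix by $1+m/(N-1)$, under a hypothesis written $r(m)\leq 1$. The original proof computes the moments of the learned measure and goes through five lemmas and three propositions. Here, the learned measure, which is the restriction of a kernel density estimate to a subspace, is compared with the projection of the same estimate onto that subspace. By the Pythagorean theorem, they are two mixtures of the same Gaussian measures. The bound is the distance for the projection, and the hypothesis compares the two sets of weights. No auxiliary lemma is needed, and the basis can be arbitrary. The companion theorem, which identifies the invariant measure of the reduced-order It\^o equation and asserts ergodicity, is also proven directly, from one application of Girsanov's formula. Finally, an explicit family of datasets shows that the hypothesis on $r(m)$ cannot be removed.
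\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}
This paper is concerned with the mathematical justification of \textit{probabilistic learning on manifolds} (PLoM). The method was proposed by Soize and Ghanem in \cite{SG2016}, analyzed by them in \cite{SG2020}, and later extended to partitioned random vectors \cite{SG2021} and to other reduced-order bases \cite{SG2024}. It starts from $N$ points of $\RR^\nu$, stored as the columns of a matrix $[\eta_d]$. A kernel density estimate provides a random matrix $[\bfH^N]$ of the same size. Confining its rows to the span of $m$ diffusion-maps vectors \cite{Coifman2006} leads to the learned random matrix $[\bfH^N_m]$, which is sampled with a reduced-order It\^o stochastic differential equation (ISDE).

The main result of \cite{SG2020} is its Theorem~4, which we call the concentration theorem (we follow the numbering of the arXiv version). It deals with $d_N^2(m)=E\{\Vert[\bfH^N_m]-[\eta_d]\Vert^2\}/\Vert\eta_d\Vert^2$ and with a selected order $m_\opt<N$. It states that, if a certain ratio $r(m)$ is at most $1$ for $m\geq m_\opt$, then
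\begin{equation*}
\min_{m_\opt\leq m\leq N} d_N^2(m)\leq 1+\frac{m_\opt}{N-1}<d_N^2(N)\, .
\end{equation*}
It is accompanied by Theorem~3 of \cite{SG2020}, according to which the reduced-order ISDE does generate $[\bfH^N_m]$.

\subsection{Framework and objective of the paper}
\label{sec:1.1}
The only earlier proof of the concentration theorem that we know is the original one; the result is quoted without a new proof in \cite{SG2021}. That proof rests on Lemmas~1 to 5 and Propositions~2 to 4 of \cite{SG2020}. A square is completed in non-orthogonal coordinates, the first two matrix moments of the learned measure are calculated, several sums over $N^N$ multi-indices are evaluated, and the result is rearranged by means of a truncation error that cancels in the last step.

Our objective is to remove these calculations. We keep from \cite{SG2020} the idea of writing the learned measure as a Gaussian mixture (Proposition~2 there), which takes one line when no coordinates are chosen. The simplification comes from comparing $[\bfH^N_m]$ with the orthogonal projection of $[\bfH^N]$. This projection is a mixture of the same Gaussian measures, so the terms common to all the components cancel without being calculated. It is also centered, with $\nu m$ coordinates of unit variance, which explains the value $1+m/(N-1)$. The identity that we obtain in this way is implicit in \cite{SG2020}; it is the derivation that is new.

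For the ISDE, the proof in \cite{SG2020} takes invariance, uniqueness, and asymptotic stationarity from the general theorems of the monograph \cite{Soize1994}. We prove these properties directly, using the fact that the equation is a linear oscillator driven by an additional bounded gradient force. The tools are classical. Girsanov's formula is combined with time reversal for Langevin systems in \cite{Maes2003,Chetrite2008}, and is used to reduce such systems to a Gaussian process in \cite{Lelievre2020}; see also \cite{Gao2024} for reversibility. The convergence step is Doob's theorem \cite{Doob1948}, for which we include a short proof. As in the recent proof by Forr\'e \cite{Forre2026}, it consists in applying Doeblin's argument to bounded densities.

\subsection{Organization of the paper and main results}
\label{sec:1.2}
Sections~\ref{sec:2} and \ref{sec:3} define the random matrices $[\bfH^N]$ and $[\bfH^N_m]$. Section~\ref{sec:4} deals with the reduced-order ISDE (Theorem~\ref{th:isde}). Section~\ref{sec:5} contains the main result, the short proof of the concentration theorem (Theorem~\ref{th:main}). It does not use Section~\ref{sec:4} and can be read immediately after the definitions. In Section~\ref{sec:6}, Proposition~\ref{prop:sphere} shows that the bound can fail when the hypothesis on $r(m)$ is dropped. Section~\ref{sec:7} concludes. No result of \cite{SG2020} is used in the proofs.

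\section*{Notations}
\noindent
$\bfx$, $\bfX$: deterministic vector, random vector.\\
$[x]$, $[\bfX]$: deterministic matrix, random matrix.\\
$\MM_{\nu,N}$: Euclidean space of the real $(\nu\times N)$ matrices.\\
$\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$: Euclidean inner product and norm (Frobenius for matrices).\\
$[I_n]$, $[x]^T$: identity matrix of size $n$, transpose of $[x]$.\\
$\propto$: equality up to a positive constant factor.\\
$E$, pdf: expectation, probability density function.

\section{Normalized dataset and random matrix $[\bfH^N]$}
\label{sec:2}
Let $1\leq\nu<N$. As in \cite{SG2020}, the matrix $[\eta_d]=[\bfeta_d^1\ldots\bfeta_d^N]\in\MM_{\nu,N}$ has been normalized by a principal component analysis, so that
\begin{equation}\label{eq:data}
\sum_{j=1}^N\bfeta_d^j=0\quad,\quad [\eta_d]\,[\eta_d]^T=(N-1)\,[I_\nu]\quad,\quad \Vert\eta_d\Vert^2=\nu(N-1)\, .
\end{equation}
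Let $s>0$ be any bandwidth (Silverman's in \cite{SG2020}). The modified bandwidth $\hs\in\,]0,1[$ is defined by
\begin{equation}\label{eq:band}
\frac{\hs^2}{s^2}\,\frac{N-1}{N}+\hs^2=1\, .
\end{equation}

\begin{definition}[\textbf{Random matrix} {$[\bfH^N]$}]\label{def:HN}
For $\bfj=(j_1,\ldots,j_N)$ in $\curJ=\{1,\ldots,N\}^N$, let $[c_\bfj]=(\hs/s)\,[\bfeta_d^{j_1}\ldots\bfeta_d^{j_N}]\in\MM_{\nu,N}$. We set
\begin{equation}\label{eq:HN}
[\bfH^N]=[c_\bfJ]+\hs\,[\bfGamma]\, ,
\end{equation}
in which $\bfJ$ is uniform on $\curJ$ and where $[\bfGamma]$ is independent of $\bfJ$ and has independent standard Gaussian entries.
\end{definition}
The pdf of $[\bfH^N]$ at $[x]=[\bfx^1\ldots\bfx^N]$ is proportional to
\begin{equation}\label{eq:q}
q([x])=\sum_{\bfj\in\curJ}\exp\Big\{-\frac{\Vert[x]-[c_\bfj]\Vert^2}{2\hs^2}\Big\}
=\prod_{\ell=1}^N\sum_{j=1}^N\exp\Big\{-\frac{\Vert\bfx^\ell-\frac{\hs}{s}\bfeta_d^j\Vert^2}{2\hs^2}\Big\}\, ,
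\end{equation}
so this is the random matrix of \cite{SG2020}. Its columns are independent. By equations \eqref{eq:data} and \eqref{eq:band}, they are centered with covariance matrix $[I_\nu]$. Hence, for every $[u]\in\MM_{\nu,N}$ with $\Vert u\Vert=1$,
\begin{equation}\label{eq:iso}
E\{\langle[\bfH^N],[u]\rangle\}=0\quad,\quad E\{\langle[\bfH^N],[u]\rangle^2\}=1\, .
\end{equation}

\section{Reduced-order basis and learned random matrix $[\bfH^N_m]$}
\label{sec:3}
Let $\{\bfg^1,\ldots,\bfg^N\}$ be any basis of $\RR^N$, and let $m_\opt$ be any integer with $1\leq m_\opt<N$.

The choice made in \cite{SG2020}, which we need only in Section~\ref{sec:6}, is the following. A transition matrix is obtained by normalizing the rows of the matrix with entries $\exp\{-\Vert\bfeta_d^i-\bfeta_d^j\Vert^2/(4\varepsilon_\DM)\}$, where $\varepsilon_\DM>0$. The $\bfg^\alpha$ are its right eigenvectors, associated with the eigenvalues $1=\lambda_1>\lambda_2\geq\ldots\geq\lambda_N>0$. In particular, $\bfg^1$ is a constant vector. Hypothesis~1 of \cite{SG2020} is that there is a spectral gap $\lambda_{m_\opt}\gg\lambda_{m_\opt+1}$, with $2<m_\opt<N$.

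\begin{definition}[\textbf{Subspace} $\curS_m$ \textbf{and matrix} {$[G_m]$}]\label{def:G}
For $1\leq m\leq N$, let $[g_m]=[\bfg^1\ldots\bfg^m]$, $[a_m]=[g_m]\,([g_m]^T[g_m])^{-1}$, and $[G_m]=[a_m]\,[g_m]^T$. Let $\curS_m=\{[z]\,[g_m]^T,\,[z]\in\MM_{\nu,m}\}$, which is a subspace of $\MM_{\nu,N}$ of dimension $\nu m$.
\end{definition}
The mapping $[x]\mapsto[x]\,[G_m]$ projects each row of $[x]$ orthogonally onto the span of $\bfg^1,\ldots,\bfg^m$. It is therefore the orthogonal projection of $\MM_{\nu,N}$ onto $\curS_m$.

\begin{definition}[\textbf{Random matrix} {$[\bfH^N_m]$}]\label{def:Hm}
The learned random matrix is $[\bfH^N_m]=[\bfZ_m]\,[g_m]^T$, in which $[\bfZ_m]$ has the pdf $p_{[\bfZ_m]}([z])\propto q([z]\,[g_m]^T)$ on $\MM_{\nu,m}$.
\end{definition}
This is the pdf specified in Theorem~3 of \cite{SG2020}. Since $[z]\mapsto[z]\,[g_m]^T$ is a linear bijection onto $\curS_m$, the density of $[\bfH^N_m]$ with respect to the Lebesgue measure of $\curS_m$ is proportional to the restriction of $q$ to $\curS_m$.

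\section{Reduced-order ISDE as the generator of the learned measure}
\label{sec:4}
Two basic facts of stochastic calculus are used \cite[Sections~3.5 and 5.2 to 5.4]{Karatzas1991}. The first is It\^o's theorem: an ISDE with globally Lipschitz coefficients has a solution that is unique, pathwise and in law, is a Markov diffusion, and is of second order if its initial value is. The second is Girsanov's formula: if $\bfB$ is a normalized Wiener process and $\bftheta$ is bounded, continuous, and adapted, then $\exp\{\int_0^t\langle\bftheta,d\bfB\rangle-\frac12\int_0^t\Vert\bftheta\Vert^2d\tau\}$ is the density of a probability under which $\bfB-\int_0^{\cdot}\bftheta\,d\tau$ is a normalized Wiener process on $[0,t]$, the law at time $0$ being unchanged.

\begin{lemma}[\textbf{Doob's theorem}]\label{lem:doob}
Let $P$ be a Markov kernel on a Euclidean space, with an invariant probability measure $\pi$ that is equivalent to $P(\xi,\cdot)$ for every $\xi$. Then $\mu P^n\rightarrow\pi$ in total variation for every probability measure $\mu$.
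\end{lemma}
\begin{proof}
The measure $\pi(d\xi)P(\xi,d\xi')$ has a density $k>0$ with respect to $\pi\otimes\pi$, and both its marginals equal $\pi$. So $P$ acts on densities by the operator $Tf(\xi')=\int f(\xi)\,k(\xi,\xi')\,\pi(d\xi)$, which preserves integrals and does not increase the norms of $L^1(\pi)$ and $L^\infty(\pi)$. Let $|f|\leq 1$, $\int f\,d\pi=0$, and $0<\delta<1$. Replacing $k$ by $k-\delta$ does not change $Tf$, and $|k-\delta|\leq k-\delta+2\delta\,1_{\{k<\delta\}}$. Hence
\begin{equation*}
\Vert Tf\Vert_1\leq(1-\delta)\,\Vert f\Vert_1+2\delta\,(\pi\otimes\pi)\{k<\delta\}\, .
\end{equation*}
Applying this to $T^nf$ gives $\lim_n\Vert T^nf\Vert_1\leq 2\,(\pi\otimes\pi)\{k<\delta\}$, which tends to $0$ with $\delta$. By scaling and density, $\Vert T^nf\Vert_1\rightarrow 0$ for every $f\in L^1(\pi)$ of integral zero. It remains to take $f=d(\mu P)/d\pi-1$. \qed
\end{proof}

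\begin{theorem}[\textbf{Invariant measure and ergodicity of the reduced-order ISDE}]\label{th:isde}
Let $f_0>0$, let $[\bfW]$ be a normalized Wiener process in $\MM_{\nu,N}$, and let $[L]=\nabla\log q$. Consider the ISDE on $\MM_{\nu,m}\times\MM_{\nu,m}$,
\begin{subequations}\label{eq:isde}
\begin{align}
d[\bfcurZ]&=[\bfcurY]\,dt\, ,\\
d[\bfcurY]&=[L([\bfcurZ]\,[g_m]^T)]\,[a_m]\,dt-\tfrac12 f_0\,[\bfcurY]\,dt+\sqrt{f_0}\;d[\bfW]\,[a_m]\, .
\end{align}
\end{subequations}
(a) For every deterministic initial condition, it has a unique solution, which is a second-order diffusion process.

\noindent (b) Its unique invariant probability measure has the density $p_{[\bfZ_m]}([z])\,p_{[\bfY_m]}([y])$, in which $p_{[\bfY_m]}([y])\propto\exp\{-\frac12\Vert[y]\,[g_m]^T\Vert^2\}$.

\noindent (c) The solution started from this measure is stationary and ergodic. The law of any other solution, shifted by a time $t$, converges in total variation to the law of this stationary solution as $t\rightarrow+\infty$.
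\end{theorem}
\begin{proof}
(i) Change of variables. We identify $\curS_m$ with $\RR^{\nu m}$ through an orthonormal basis, and we write $\bfX$, $\bfV$, $\bfB$ for $[\bfcurZ]\,[g_m]^T$, $[\bfcurY]\,[g_m]^T$, $[\bfW]\,[G_m]$. Then $\bfB$ is a normalized Wiener process in $\curS_m$, and $[L]\,[G_m]$ is the gradient of the restriction of $\log q$ to $\curS_m$. With $F(\bfx)=\log q(\bfx)+\Vert\bfx\Vert^2/(2\hs^2)$ on $\curS_m$, equation \eqref{eq:isde} is equivalent to
\begin{equation}\label{eq:osc}
d\bfX=\bfV dt\quad,\quad d\bfV=\big(\nabla F(\bfX)-\hs^{-2}\bfX-\tfrac12f_0\bfV\big)\,dt+\sqrt{f_0}\,d\bfB\, .
\end{equation}
By equation \eqref{eq:q}, $e^F$ is a finite sum of exponentials of affine functions. So $\nabla F$ and $\nabla^2F$ are the mean and the covariance of a probability measure on the fixed finite set $\{\hs^{-2}[c_\bfj]\,[G_m]\}_\bfj$, and are bounded. It\^o's theorem gives (a). The measure in (b) becomes $\pi\propto e^{F(\bfx)}\pi_0$, in which $\pi_0$ is the Gaussian measure with density proportional to $\exp\{-\Vert\bfx\Vert^2/(2\hs^2)-\Vert\bfv\Vert^2/2\}$.

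\noindent (ii) Linear equation. Without the term $\nabla F$, equation \eqref{eq:osc} splits into $\nu m$ independent oscillators, with drift matrix $[A]$ and noise vector $\sqrt{f_0}\,\bfe$, where
\begin{equation*}
[A]=\begin{bmatrix}0&1\\-\hs^{-2}&-f_0/2\end{bmatrix}\quad,\quad\bfe=\begin{bmatrix}0\\1\end{bmatrix}\, .
\end{equation*}
As $\bfe$ and $[A]\bfe$ span $\RR^2$, the covariance $f_0\int_0^te^{\tau[A]}\bfe\,\bfe^Te^{\tau[A]^T}d\tau$ is invertible for $t>0$, and the Gaussian transition probabilities are equivalent to the Lebesgue measure. The matrix $[\Sigma]=\mathrm{diag}(\hs^2,1)$ satisfies $[A][\Sigma]+[\Sigma][A]^T+f_0\,\bfe\,\bfe^T=0$, so $\pi_0$ is invariant. Let $Q$ be the law on $[0,t]$ of the linear solution started from $\pi_0$. Under $Q$, the coordinates of $\bfX$ are independent, centered, stationary, real Gaussian processes. Their covariance functions are even and $\bfV$ is the derivative of $\bfX$, so $Q$ is invariant under the time reversal
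\begin{equation}\label{eq:rev}
(\bfX(\tau),\bfV(\tau))\mapsto(\bfX(t-\tau),-\bfV(t-\tau))\, .
\end{equation}

\noindent (iii) Invariance of $\pi$. We apply Girsanov's formula to the linear solution, with $\bftheta=\nabla F(\bfX)/\sqrt{f_0}$. We substitute $\sqrt{f_0}\,d\bfB=d\bfV+(\hs^{-2}\bfX+\frac12f_0\bfV)\,d\tau$ and integrate the term in $d\bfV$ by parts. For a common initial law, the law on $[0,t]$ of the solution of equation \eqref{eq:osc} thus has, with respect to that of the linear solution, the density $\exp\{\frac12F(\bfX(t))-\frac12F(\bfX(0))+S/f_0\}$, in which
\begin{equation*}
S=\langle\nabla F,\bfV\rangle\Big|_0^t+\int_0^t\Big(\hs^{-2}\langle\nabla F,\bfX\rangle-\langle\nabla^2F\,\bfV,\bfV\rangle-\tfrac12\Vert\nabla F\Vert^2\Big)\,d\tau\, ,
\end{equation*}
the derivatives of $F$ being taken at $\bfX(\tau)$. This density is positive, so the transition probabilities $P_t(\xi,\cdot)$ of equation \eqref{eq:osc} are equivalent to the Lebesgue measure, and hence to $\pi$. Moreover, the law of the solution started from $\pi\propto e^F\pi_0$ is proportional to
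\begin{equation*}
\exp\{\tfrac12F(\bfX(t))+\tfrac12F(\bfX(0))+S/f_0\}\;Q\, .
\end{equation*}
The reversal \eqref{eq:rev} preserves $S$ and $Q$, and therefore this law. It follows that $(\bfX(t),-\bfV(t))$ has law $\pi$. Since $\pi$ is even in $\bfv$, we obtain $\pi P_t=\pi$.

\noindent (iv) Convergence and ergodicity. The total variation distance from $\mu P_t$ to $\pi$ does not increase with $t$, so it tends to $0$ for every $\mu$ by Lemma~\ref{lem:doob} applied to $P_1$. This gives the uniqueness in (b). Let $\curP_\mu$ be the law of the whole solution started from $\mu$. The shifted solution has law $\curP_{\mu P_t}$, which then tends to $\curP_\pi$ in total variation. In particular, a shift-invariant set of paths has the same probability under every $\curP_\mu$. By the Markov property, it is independent of the path on each interval $[0,t]$, hence of itself, and its probability is $0$ or $1$. This proves (c). \qed
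\end{proof}

\begin{remark}[\textbf{About the pdf of the velocity}]
Theorem~\ref{th:isde} contains Theorem~3 of \cite{SG2020}, where the initial condition is $([\eta_d]\,[a_m],[v_0]\,[a_m])$ for a given $[v_0]$, with one correction. The arXiv statement gives the standard Gaussian pdf for $p_{[\bfY_m]}$, which is exact only if $[g_m]^T[g_m]=[I_m]$. The pdf in (b) is the one that appears in the proof given there. The pdf $p_{[\bfZ_m]}$ is not affected.
\end{remark}

\section{$L^2$-distance between $[\bfH^N_m]$ and $[\eta_d]$: the concentration theorem}
\label{sec:5}
The following quantities are those of Section~7 of \cite{SG2020}, written with the matrices $[c_\bfj]$.

\begin{definition}[\textbf{Distance} $d_N^2(m)$ \textbf{and ratio} $r(m)$]\label{def:r}
For $1\leq m\leq N$, let $d_N^2(m)=E\{\Vert[\bfH^N_m]-[\eta_d]\Vert^2\}/\Vert\eta_d\Vert^2$. For $\bfj\in\curJ$, let
\begin{align*}
\gamma_\bfj(m)&=\exp\Big\{-\frac{\Vert[c_\bfj]-[c_\bfj]\,[G_m]\Vert^2}{2\hs^2}\Big\}\, ,&
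p_\bfj(m)&=\frac{\gamma_\bfj(m)}{\sum_{\bfj'\in\curJ}\gamma_{\bfj'}(m)}\, ,\\
g_\bfj(m)&=\frac{\Vert([c_\bfj]-[\eta_d])\,[G_m]\Vert^2}{\Vert\eta_d\Vert^2}\, ,&
\underline g(m)&=\frac{1}{N^N}\sum_{\bfj\in\curJ}g_\bfj(m)\, ,
\end{align*}
and let $r(m)=\sum_{\bfj\in\curJ}p_\bfj(m)\,g_\bfj(m)/\underline g(m)$.
\end{definition}
Note that $\underline g(m)>0$. Otherwise $[c_\bfJ]\,[G_m]$ would be deterministic, and $[\bfH^N]$ would have variance $\hs^2<1$ in the directions of $\curS_m$, contradicting equation \eqref{eq:iso}.

\begin{theorem}[\textbf{Concentration theorem}]\label{th:main}
We have $r(N)=1$ and, for $1\leq m\leq N$,
\begin{equation}\label{eq:id}
d_N^2(m)=1+\frac{m}{N-1}+(r(m)-1)\,\underline g(m)\, .
\end{equation}
Consequently, $d_N^2(m)\leq 1+m/(N-1)$ if and only if $r(m)\leq 1$. If $r(m)\leq 1$ for all $m$ in $\curM_\opt=\{m_\opt,\ldots,N\}$, or merely for $m=m_\opt$, then
\begin{equation}\label{eq:main}
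\min_{m\in\curM_\opt}d_N^2(m)\leq\min_{m\in\curM_\opt}\Big\{1+\frac{m}{N-1}\Big\}=1+\frac{m_\opt}{N-1}<d_N^2(N)\, .
\end{equation}
\end{theorem}
\begin{proof}
(i) Two mixtures with the same components. For $[x]\in\curS_m$, the matrices $[x]-[c_\bfj]\,[G_m]$ and $[c_\bfj]\,[G_m]-[c_\bfj]$ are orthogonal. The Pythagorean theorem turns equation \eqref{eq:q} into
\begin{equation*}
q([x])=\sum_{\bfj\in\curJ}\gamma_\bfj(m)\,\exp\Big\{-\frac{\Vert[x]-[c_\bfj]\,[G_m]\Vert^2}{2\hs^2}\Big\}\, .
\end{equation*}
Up to a factor independent of $\bfj$, the exponential is the pdf on $\curS_m$ of the Gaussian matrix $[\bfR_\bfj]=([c_\bfj]+\hs\,[\bfGamma])\,[G_m]$. So the law of $[\bfH^N_m]$ is the mixture of the laws of the $[\bfR_\bfj]$ with weights $p_\bfj(m)$. By equation \eqref{eq:HN}, the law of the projection $[\bfH^N]\,[G_m]$ is their mixture with weights $N^{-N}$.

\noindent (ii) Difference between the two mixtures. In the sum
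\begin{equation*}
[\bfR_\bfj]-[\eta_d]=([c_\bfj]-[\eta_d])\,[G_m]+([\eta_d]\,[G_m]-[\eta_d])+\hs\,[\bfGamma]\,[G_m]\, ,
\end{equation*}
the first two terms are deterministic and orthogonal, the third is centered, and only the first depends on $\bfj$. Hence $E\{\Vert[\bfR_\bfj]-[\eta_d]\Vert^2\}/\Vert\eta_d\Vert^2$ equals $g_\bfj(m)$ plus a constant independent of $\bfj$. Averaging with the two sets of weights and subtracting yields
\begin{equation*}
d_N^2(m)-\frac{E\{\Vert[\bfH^N]\,[G_m]-[\eta_d]\Vert^2\}}{\Vert\eta_d\Vert^2}=(r(m)-1)\,\underline g(m)\, .
\end{equation*}

\noindent (iii) Value for the projection. By equation \eqref{eq:iso}, the $\nu m$ coordinates of $[\bfH^N]\,[G_m]$ in an orthonormal basis of $\curS_m$ are centered and have unit variance. The numerator above is therefore $\Vert\eta_d\Vert^2+\nu m$. Since $\Vert\eta_d\Vert^2=\nu(N-1)$, equation \eqref{eq:id} follows. For $m=N$, we have $[G_N]=[I_N]$, so the weights $p_\bfj(N)$ are uniform, $r(N)=1$, and $d_N^2(N)=1+N/(N-1)$. Taking $m=m_\opt<N$ in equation \eqref{eq:id} now gives equation \eqref{eq:main}. \qed
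\end{proof}

\section{Necessity of a hypothesis on $r(m)$ in Theorem~\ref{th:main}}
\label{sec:6}
In \cite{SG2020}, the hypothesis $r(m)\leq 1$ is supported by a maximum entropy approximation and by a simulation. One may ask whether it follows from the spectral gap. We show that it does not.

\begin{proposition}[\textbf{Symmetric datasets on a sphere}]\label{prop:sphere}
Assume that $\bfg^1$ is a constant vector, that the points $\bfeta_d^j$ all have the same norm, and that $\bfeta_d^{\sigma(j)}=-\bfeta_d^j$ for some permutation $\sigma$ and all $j$. Then $r(m)>1$ for every $m<N$, and $\min_{m\in\curM_\opt}d_N^2(m)>1+m_\opt/(N-1)$.
\end{proposition}
\begin{proof}
Let $m<N$ and $w_\bfj=p_\bfj(m)-N^{-N}$, so that $\sum_\bfj w_\bfj=0$. Applying $\sigma$ to every component of $\bfj$ changes the sign of $[c_\bfj]$ and preserves $w_\bfj$, so $\sum_\bfj w_\bfj\,[c_\bfj]=0$. By the Pythagorean theorem,
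\begin{equation*}
\Vert\eta_d\Vert^2g_\bfj(m)=\Vert[\eta_d]\,[G_m]\Vert^2-2\langle[\eta_d]\,[G_m],[c_\bfj]\rangle+\Vert c_\bfj\Vert^2+2\hs^2\log\gamma_\bfj(m)\, ,
\end{equation*}
in which $\Vert c_\bfj\Vert$ does not depend on $\bfj$. Multiplying by $w_\bfj$ and summing gives
\begin{equation*}
\Vert\eta_d\Vert^2\,(r(m)-1)\,\underline g(m)=2\hs^2\sum_{\bfj\in\curJ}w_\bfj\,\log\big(N^Np_\bfj(m)\big)\, .
\end{equation*}
Every term on the right is nonnegative, and the sum vanishes only if all the $\gamma_\bfj(m)$ are equal. Their common value would be $1$, because $[c_\bfj]\in\curS_m$ for $\bfj=(1,\ldots,1)$. All the $[c_\bfj]$ would then lie in $\curS_m$, and $[\bfH^N]$ would have variance $\hs^2<1$ in a direction orthogonal to $\curS_m$, contradicting equation \eqref{eq:iso}. Thus $r(m)>1$. The last assertion follows from equation \eqref{eq:id}, together with $r(N)=1$ and $m_\opt<N$. \qed
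\end{proof}

\begin{remark}[\textbf{An example with an arbitrarily large spectral gap}]
Let $\nu\geq 2$ and $N=2^\nu$, and take as dataset the points of $\{-a,a\}^\nu$ with $a^2=(N-1)/N$. Equation \eqref{eq:data} and the assumptions of Proposition~\ref{prop:sphere} hold for the diffusion-maps basis. The transition matrix is the $\nu$-th tensor power of a $(2\times2)$ matrix whose eigenvalues are $1$ and $\rho=\tanh(a^2/(2\varepsilon_\DM))$. Hence $\lambda_2=\ldots=\lambda_{\nu+1}=\rho$ and $\lambda_{\nu+2}=\rho^2$. For large $\varepsilon_\DM$, Hypothesis~1 of \cite{SG2020} holds with $m_\opt=\nu+1$, while the first inequality in equation \eqref{eq:main} fails.
\end{remark}

\section{Conclusions}
\label{sec:7}
The concentration theorem of Soize and Ghanem follows from the comparison of the restriction and the projection of one Gaussian mixture. The proof uses only the normalization of the data and the Pythagorean theorem. It is valid for every bandwidth and every basis, including those of \cite{SG2024}. It also gives the meaning of the hypothesis: $r(m)\leq 1$ holds exactly when the learned matrix is at least as close to the data, in mean square, as the projection of $[\bfH^N]$. This is a property of the dataset and of the basis, which a spectral gap alone does not guarantee. The theorem on the generator has been obtained in the same generality, by comparison with a linear oscillator.

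\end{document}
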